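# Batch Sequential Halving with an Optimal Batch Budget Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when $B$ batches of $b$ pulls suffice to return the same arm as Sequential Halving (SH) with $bB$ sequential pulls. For $n$ arms and $L=\lceil\log_2 n\rceil$, Koyamada et al. (2024) proved that $B\ge 4L$ suffices. We give a deterministic algorithm with the same guarantee for $B\ge 3L$, apart from the pair $(n,B)=(4,6)$. No algorithm can lower this threshold or remove the exception. For large batches and every $n\ge5$, the same algorithm attains the exact threshold, which is $\lceil 9L/4\rceil$ or $\lceil 12L/5\rceil$ depending on $n$. If a vanishing disagreement probability and an arbitrarily small fraction of extra pulls are allowed, the constant drops to $1$, and we determine the exact asymptotic cost of going below it.

## 1 Introduction

In fixed-budget pure exploration, a learner samples the arms of a bandit and then recommends one. When rewards are computed on parallel hardware, pulls are made in batches of a fixed size. Larger batches save time but give the learner fewer chances to adapt.

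We ask how far Sequential Halving (SH; Karnin et al., 2013) can be batched without changing its answer. Koyamada et al. (2024) introduced Advance-first Sequential Halving (ASH) for this purpose. Their main theorem says that ASH agrees with SH on every reward matrix, at equal total budget, if
$$B\ge\max\{4,\,n/b\}\,L .$$
The term $n/b$ is needed for SH itself to run, so the constant $4$ is the cost of batching. To our knowledge, this is the best known condition.

ASH issues the pulls of SH in the order of their rounds. We show that this order is not optimal. Our algorithm, *Deferring Sequential Halving* (DSH; Section 3), holds back some pulls of a round until the round after next begins. They then fill a batch that would otherwise force a guess about which arms survive. We prove three results (Section 4), each with a matching lower bound for all algorithms.

| Guarantee | Threshold for $B/L$ |
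|---|---|
| Same arm and same budget, any $b$ (Theorem 1) | $3$ |
| Same arm and same budget, large $b$ (Theorem 2) | $9/4$ or $12/5$ |
| Same arm with probability $1-o(1)$, using $1+\varepsilon$ times the budget (Theorem 3) | $1$ |

With 32 arms, for instance, the guarantee now starts at 15 batches instead of 20. For $b\ge1920$ it starts at 12 batches, and equivalence with 11 batches is impossible.

## 2 Preliminary

**Pure exploration problem.** The $j$-th pull of arm $a\in[n]$ reveals the entry $\mathcal R_{a,j}\in[0,1]$ of a reward matrix. In the stochastic model each row is i.i.d. A batch algorithm makes $B$ batches of $b$ pulls, with repeated arms allowed, and sees rewards only at the end of each batch. It is *equivalent* to SH if it returns the same arm as SH with budget $T$ for every $\mathcal R$. Except in Theorem 3, we take $T=bB$.

**Sequential Halving.** Put $W=T/L$, $\ell=L-2$ and $n_r=\lceil n/2^r\rceil$, and assume $W\ge n$. SH starts with $\mathcal S_0=[n]$. In round $r=0,\dots,L-1$, it pulls each of the $n_r$ arms of $\mathcal S_r$ another $J_r$ times. The $n_{r+1}$ arms with the highest empirical means form $\mathcal S_{r+1}$, with ties broken by index. The output is the arm in $\mathcal S_L$. Write
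$$T_r=n_rJ_r,\qquad C_r=T_0+\dots+T_r,\qquad N_r=J_0+\dots+J_r .$$

For $r\le\ell$ we have $J_r=\lfloor W/n_r\rfloor$. Following Koyamada et al. (2024), the two finalists share the remaining $F=T-C_\ell$ pulls, so $J_{L-1}=\lfloor F/2\rfloor$. This leaves $s=F\bmod2$ *spare* pulls, which do not affect the output.

We will use the following elementary facts:
$$J_r\le J_{r+1},\qquad J_{r-1}\ge\lfloor J_r/2\rfloor\ \ (1\le r\le\ell),\qquad 0\le F-W=\sum_{r\le\ell}(W-T_r)<3n. \tag{1}$$
The last bound follows from $W-T_r<n_r$ and $n_{r+1}\le 2n_r/3$.

## 3 Batch Sequential Halving Algorithms

We first separate the timing of pulls from the choice of arms (Section 3.1), and then specify the timing of DSH (Section 3.2).

### 3.1 SH implementation with timetables

A *timetable* specifies how many pulls of each round go into each batch. Every batch has $b$ pulls, round $r$ receives $T_r$ pulls in total, and the spare pull, if any, comes last.

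To execute a timetable, divide round $r$ into $n_r$ consecutive *slots* of $J_r$ pulls, and make its pulls in slot order. The slots of round $0$ go to arms $1,\dots,n$. A slot of round $r+1$ is assigned when its first pull is scheduled. The candidates are the arms that finished round $r$ in earlier batches and do not yet hold a slot in round $r+1$. The slot goes to the candidate ranked highest on its first $N_r$ rewards.

A timetable is *safe* if the following holds for every batch and every $r\le\ell$. If $v$ pulls of round $r$ are outstanding before the batch, then the number of round-$(r+1)$ pulls made by the end of the batch is at most
$$\bigl(n_{r+1}-\lceil v/J_r\rceil\bigr)^+J_{r+1}. \tag{2}$$
This is the promotion inequality of Koyamada et al. (2024), stated for arbitrary orders of pulls. The bound never decreases with time, so it need only be checked in batches containing pulls of round $r+1$.

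**Lemma 1.** *The execution of a safe timetable is equivalent to SH.*

*Proof.* We show by induction that the slots of round $r$ go to the arms of $\mathcal S_r$. When the $k$-th slot of round $r+1$ is assigned, (2) says that at most $n_{r+1}-k$ arms of $\mathcal S_r$ have not finished round $r$. So at least $k$ members of $\mathcal S_{r+1}$ have finished it, and one of them is a candidate. Members of $\mathcal S_{r+1}$ outrank the rest of $\mathcal S_r$, so the chosen arm lies in $\mathcal S_{r+1}$. The final comparison is therefore the one that SH makes. ∎

### 3.2 DSH: Deferring Sequential Halving

For $n=2$, DSH makes the pulls of the single round. Let $n\ge3$, and for $r\le\ell$ put
$$c_r=(n_{r+1}-1)J_r,\qquad g_r=T_r-c_r=(\lfloor n_r/2\rfloor+1)J_r .$$
By (2), round $r+1$ can open only when at most $c_r$ pulls of round $r$ are outstanding. If the batch boundary leaves more outstanding work than this, DSH shifts the excess to round $r-1$.

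> **Algorithm 1: the timetable of DSH**
>
> *Planning.* Set $d_{L-1}=e_{L-1}=0$. For $r=\ell,\dots,0$:
> 1. Set $z_r=(C_r-e_{r+1})\bmod b$ and $D_r=z_r+e_{r+1}$.
> 2. Set $d_r=\min\{D_r,c_r\}$ (the *ordinary rule*). If $r=1$, $J_1=1$, $c_1\le b-2$ and $e_2=0$, set $d_1=\lceil D_1/2\rceil$ instead.
> 3. Set $e_r=D_r-d_r$, $h_r=\lceil e_r/J_{r-1}\rceil$ and $m_r=\max\{h_rJ_r,e_{r+1}\}$. Here $h_r=0$ whenever $e_r=0$.
>
> *Pulling.* Make $T_0-d_0$ pulls of round $0$. Then run phases $r=0,\dots,\ell$ as follows.
> 1. The first batch contains $e_r$ pulls of round $r-1$ and $d_r-m_r$ pulls of round $r$.
> 2. If $e_r>0$, the second batch contains $m_r-e_{r+1}$ pulls of round $r$.
> 3. All other positions in the phase hold $T_{r+1}-d_{r+1}$ pulls of round $r+1$, followed in the last phase by the spare pull, if any.

When phase $r$ begins, round $r$ has $d_r$ outstanding pulls, round $r-1$ has $e_r$, and all earlier rounds are complete. If every $e_r$ is zero, the timetable is that of ASH. Planning uses $O(\log n)$ arithmetic operations and no reward information.

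## 4 Algorithmic Equivalence of SH and DSH

**Theorem 1.**

*(a) Let $n\ge2$, $B\ge\max\{3,n/b\}L$ and $(n,B)\ne(4,6)$. Then DSH is equivalent to SH with budget $T=bB$.*

*(b) For every $L\ge4$, there are $n$ and $b$ with $\lceil\log_2n\rceil=L$ such that $B=3L-1$ satisfies $bB\ge nL$, but no batch algorithm is equivalent to SH. No batch algorithm is equivalent to SH for $(n,b,B)=(4,13,6)$ either.*

**Proof sketch.** Only the first two batches of a phase need care, so (a) reduces to a few inequalities per round. For (b), we show that on nearly tied rewards an equivalent algorithm must read everything that SH reads. It therefore cannot afford to promote an arm whose survival is in doubt.

*Proof of (a).* Let $n\ge3$ and $u_r=\lceil d_r/J_r\rceil$. Call an index $r\le\ell$ *admissible* if:

- **(P1)** $m_r\le d_r\le c_r$, and $e_r=0$ if $r=0$;
- **(P2)** $D_r-m_r+(n_{r+1}-u_r)J_{r+1}\ge b$;
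- **(P3)** if $e_r>0$, then $T_{r+1}\ge2b$ and $z_r+(n_{r+1}-\max\{h_r,h_{r+1}\})J_{r+1}\ge2b$.

By Lemma 2 below, every index is admissible. We show that this property alone makes Algorithm 1 a safe timetable. Lemma 1 then finishes the proof.

Phase $r$ starts after $C_r-D_r$ pulls, a multiple of $b$, and the last phase ends after $T$ pulls. So each phase consists of whole batches. Since $d_{r+1}<T_{r+1}/2$, phase $r$ is nonempty, and by (P3) it has at least two batches if $e_r>0$. Its pulls from rounds $r-1$ and $r$ number $z_r<b$, so they fit in the prescribed batches.

Consider the first batch of phase $r$.

- Its pulls of round $r-1$ are safe because all earlier rounds are complete.
- Its pulls of round $r$ are safe because $T_r-m_r\le(n_r-h_r)J_r$.
- Its $b-(D_r-m_r)$ remaining positions are safe by (P2).

After this batch, round $r-1$ is complete and round $r$ has $\max\{h_r,h_{r+1}\}$ unfinished slots. If $e_r>0$, the first two batches contain at most $2b-z_r$ pulls of round $r+1$, so the second batch is safe by (P3).

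In all remaining batches, round $r$ has $h_{r+1}$ unfinished slots. They are safe because $T_{r+1}-d_{r+1}\le(n_{r+1}-h_{r+1})J_{r+1}$. This follows from (P1) at $r+1$, and is trivial for $r=\ell$. ∎

**Lemma 2.** *Under the assumptions of Theorem 1(a), every index is admissible.*

The proof is in Appendix A. Part (b) rests on the next lemma, proved in Appendix B.

**Lemma 3.** *Run a batch algorithm equivalent to SH on the matrix whose entries all equal $1/2$. Let $f_r(t)$ be the number of arms with at least $N_r$ pulls after $t$ batches. The algorithm reads every entry that SH reads. Moreover, for $r\le\ell$ and $t<B$, at most $(f_r(t)-\lfloor n_r/2\rfloor)^+$ arms have more than $N_r+s$ pulls after $t+1$ batches.*

*Proof of (b).* Take $n=2^L$ for odd $L$, and $n=2^L-2$ for even $L$. Let $b=n+1$ and $B=3L-1$. Since $3L<n+1$, we have $5n/2<W<3n$. Hence $J_0=2$ and $J_1=5$.

For odd $L$, the budget $T$ and all the $T_r$ are even. For even $L$, $T$ and $T_1$ are odd and the other $T_r$ are even. Thus $s=0$ in both cases.

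One batch gives $f_0(1)\le n/2$. By Lemma 3, no arm has more than two pulls after two batches. This contradicts $2b>2n$.

For $(n,b,B)=(4,13,6)$, we have $J_0=9$, $s=0$ and $f_0(2)\le2$. Lemma 3 allows at most $36$ pulls in the first three batches, but they contain $39$. ∎

**Remark 1.** Koyamada et al. (2024, Remark 2) describe the constant $4$ as tight. Their argument concerns a sufficient inequality for ASH at the worst position of a batch boundary. It does not apply to other orders of pulls.

**Remark 2.** Every guarantee on the output of SH transfers to DSH, including the $\tilde O(\sqrt{n/T})$ simple regret bound of Zhao et al. (2023).

**Remark 3.** The proof of Lemma 3 uses only five reward values. Its consequences therefore also rule out almost-sure agreement with SH on i.i.d. arms supported on these values, even for randomized algorithms.

### 4.1 Discussion on the conditions

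The obstructions in Theorem 1(b) come from rounding. With large batches, the threshold is lower and is determined by the last two rounds.

**Theorem 2.** *Let $n\ge5$, $q=n_\ell\in\{3,4\}$ and $\theta=3q/(q+1)$. Thus $\theta=9/4$ if $n\le3\cdot2^{L-2}$, and $\theta=12/5$ otherwise.*

*(a) If $b\ge60n$ and $B\ge\theta L$, then DSH is equivalent to SH.*

*(b) If $b\ge12nL$ and $2L<B<\theta L$, then no batch algorithm is equivalent to SH. For $B=2L$, the same holds for infinitely many $b$.*

The proof is in Appendix C. Consequently, $\lceil\theta L\rceil$ is the least $B_0$ such that every $B\ge B_0$ permits equivalence for all large $b$.

To lower the threshold further, we must relax the requirement. Let $\phi$ be the piecewise linear function on $[0,\infty)$ with $\phi(j)=2^j-1$ at the integers. Put $\kappa(\beta)=\beta\,\phi(1/\beta)$.

**Theorem 3.** *Fix $\beta>0$ and $\varepsilon\in(0,1)$. Let $n\to\infty$ with $B/L\to\beta$, and let SH have any budget $T=T(n)\ge nL$.*

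*(a) If $bB\ge(1+\varepsilon)\kappa(\beta)T$, there is a randomized batch algorithm that, on every reward matrix, disagrees with SH with probability at most $\exp(-n^{\Omega(1)})$.*

*(b) If $bB\le(1-\varepsilon)\kappa(\beta)T$, every randomized batch algorithm disagrees with SH with probability at least $\varepsilon/2-o(1)$ on some reward matrix.*

The proof is in Appendix D. Since $\kappa(\beta)=1$ exactly when $\beta\ge1$, batching is asymptotically free down to $B\sim L$ and no further. For example, $B\sim L/2$ costs a factor $3/2$ in pulls, and $B\sim L/3$ costs a factor $7/3$.

## 5 A Worked Example

Take $n=32$, $b=1000$ and $B=15$. Then $(J_0,\dots,J_4)=(93,187,375,750,1516)$ and $s=0$. The only deferral is $e_3=218$. The timetables of ASH and DSH agree for eight batches and then continue as follows, with rounds shown as subscripts.

| Batch | 9 | 10, 11 | 12 | 13 | 14, 15 |
|---|---|---|---|---|---|
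| ASH | $968_2+32_3$ | $1000_3$ | $968_3+32_4$ | $1000_4$ | $1000_4$ |
| DSH | $750_2+250_3$ | $1000_3$ | $218_2+782_4$ | $750_3+250_4$ | $1000_4$ |

ASH opens the final round when only two of the four semifinalists have finished round 3. By Lemma 3, it is not equivalent to SH here. DSH has finished three semifinalists by then, and the best of those three is certain to reach the final.

## 6 Related Work

**Sequential Halving.** SH is due to Karnin et al. (2013), and Zhao et al. (2023) analyzed its simple regret. Jun et al. (2016) used a fixed-size batch variant as an experimental baseline. The closest work is Koyamada et al. (2024), from which we take the equivalence question, the advance-first order within a round and the promotion inequality.

Other parallel variants do not aim to preserve the output of SH. Li et al. (2020) promote arms asynchronously and accept incorrect promotions. Thananjeyan et al. (2021) merge several halvings into one stage. Oren et al. (2026) use a particle-based variant in tree search.

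**Batched bandit algorithms.** Agarwal et al. (2017), Tao et al. (2019) and Jin et al. (2024) study how limited adaptivity affects the cost of finding the best arm. Our bounds concern reproducing the output of one specified algorithm.

**Techniques.** Our lower bounds start from the standard sensitivity argument for decision trees (see Buhrman and de Wolf, 2002). Locating a rank through a random sample, as in Theorem 3(a), goes back at least to Floyd and Rivest (1975). Tao et al. (2019) also divide arms into random groups.

## 7 Limitation and Future Work

Exact equivalence is not monotone in $B$. Some parameters below our thresholds work, such as $B=L$ when every $n_r$ divides $b$, and we do not classify them all. Our lower bounds do not exclude algorithms that have comparable regret but return different arms. Theorem 3 is asymptotic in $n$, and we have not evaluated the algorithms experimentally.

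## 8 Conclusion

Deferring a few pulls lowers the batch budget condition for exact equivalence with SH from $4L$ to $3L$, and to $9L/4$ or $12L/5$ for large batches. These thresholds are optimal over all algorithms. With randomization and an arbitrarily small overhead, the optimal constant is $1$.

## A Proof of Lemma 2

We begin with two observations that hold for all parameters.

First, call an index $r$ that follows the ordinary rule *plain* if
$$z_r+(n_{r+1}-\lceil D_r/J_r\rceil)J_{r+1}\ge b. \tag{3}$$
Since $z_r<b$, this forces $D_r\le c_r$. A plain index therefore has $e_r=0$ and is admissible.

An index is plain whenever $c_r\ge b-1+e_{r+1}$. Indeed, $u=\lceil D_r/J_r\rceil$ is then less than $n_{r+1}$, and the left side of (3) is at least
$$(u-1)J_r+1-e_{r+1}+(n_{r+1}-u)J_r=c_r+1-e_{r+1}.$$

Second, suppose $e_{r+1}>0$ arises from the ordinary rule. Then $d_{r+1}=c_{r+1}$, so $C_r-e_{r+1}\equiv-g_{r+1}\pmod b$. Hence
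$$z_r=b\lceil g_{r+1}/b\rceil-g_{r+1},\qquad D_r=D_{r+1}+b\lceil g_{r+1}/b\rceil-T_{r+1}. \tag{4}$$

Now assume $W\ge\max\{3b,n\}$. For $r\le\ell$, we have $3b\le n_r(J_r+1)-1$. Also,
$$3(c_r+2)-n_r(J_r+1)=\begin{cases}(n_r-6)(J_r-2)/2,&n_r\text{ even},\\ (n_r-3)(J_r-2)/2+3,&n_r\text{ odd}.\end{cases}$$
It follows that
$$c_r\ge b-1\quad\text{if } n_r\ne4\text{ and }J_r\ge2. \tag{5}$$

Suppose $e_{r+1}=0$. We find $r'\le r$ such that $e_{r'}=0$ and the indices $r',\dots,r$ are admissible. Downward induction from $r=\ell$ then proves the lemma.

If $c_r\ge b-1$, then $r$ is plain. So assume $c_r\le b-2$. By (5), two cases remain.

### Case 1: $J_r=1$

Here $n\le W<2n_r$, which forces $r\le1$. We also have $n_{r+1}<b$, and hence $J_{r+1}\ge3$ and $3b/2<n_r<2b$.

If $r=0$, then $D_0=n-b$. The left side of (3) is $n-b+(b-\lfloor n/2\rfloor)J_1\ge b$, so index $0$ is plain.

If $r=1$, the exceptional rule applies. Put $x=n_1$. Since $n<2x$, we have $n=2x-1$, $J_0=1$ and $C_1=3x-1\ge4b$. Thus $D_1\le\min\{b-1,\,3x-1-4b\}$. Using $n_2\ge x/2>3b/4$, we check the three conditions.

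- (P1) holds because $m_1=h_1=e_1\le d_1=u_1\le b/2<n_2$.
- The left side of (P2) is at least $3n_2-2d_1>b$.
- For (P3), we have $T_2\ge3n_2>2b$ and $D_1+3(n_2-e_1)\ge(3x-D_1)/2>2b$.

Index $0$ is then plain, because $c_0=x-1\ge b-1+e_1$.

### Case 2: $n_r=4$

Here $r=\ell$. Put $J=J_\ell=c_\ell\le b-2$ and $\rho=3b-4J\le3$. These inequalities give
$$J\ge3,\qquad 2b\le3J+1\le4J,\qquad b-1-J\le J/3\le\lfloor J/2\rfloor. \tag{6}$$
They also give
$$3J>2b\ \Longrightarrow\ b\ge3\rho+4, \tag{7}$$
since in that case $3\rho=9b-12J\le b-4$. As $J_{L-1}\ge2J\ge b$, index $\ell$ is plain if $D_\ell\le J$.

Suppose $n=4$, so that $D_0=4J\bmod b$. If $\rho\le0$ or $3J\le2b$, then $[3J,4J]$ contains $3b$ or $2b$ respectively, and $D_0\le J$. Otherwise (7) gives $b\ge7$, and
$$bB/2=W<4J+4\le3b+3<7b/2.$$
This is the excluded case $B=6$.

We may therefore assume $\ell\ge1$ and $D_\ell>J$. Put $K=J_{\ell-1}$.

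**Index $\ell$.** By (1) and (6), $1\le e_\ell\le b-1-J\le K$. Thus $h_\ell=u_\ell=1$ and $m_\ell=d_\ell=J$, giving (P1). Condition (P2) follows from $J_{L-1}\ge b$. Condition (P3) follows from $T_{L-1}\ge2b$ and $z_\ell+J_{L-1}\ge3J+1\ge2b$.

**Index $\ell-1$.** We apply (4) with $g_\ell=3J$. If $3J\le2b$, then $D_{\ell-1}\le\rho-1\le2$. The left side of (3) is at least $2J\ge b$, so the index is plain.

Otherwise $2b<3J<3b$, and
$$z_{\ell-1}=3b-3J,\qquad D_{\ell-1}\le b-1+\rho .$$
Since $3J>2b\ge2J+4$, we have $K\ge2$. So (5) gives $c_{\ell-1}=3K\ge b-1$. If $D_{\ell-1}\le3K$, the left side of (3) is at least $3b-2J\ge b$, and the index is again plain.

In the remaining situation,
$$1\le e_{\ell-1}\le\rho,\qquad b-1\le3K\le b-2+\rho,\qquad b\ge3\rho+4. \tag{8}$$
If $n_{\ell-1}=7$, then $3b\le7K+6$. Together with (8), this gives $2K\le3\rho$ and $7K\ge9\rho+6$, contradicting $\rho\le3$. Hence $n_{\ell-1}=8$ and $g_{\ell-1}=5K$.

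From (8) we obtain $K\ge\rho+1$, and then
$$b<5K-e_{\ell-1}<5K\le2b.$$
This excludes $\ell=1$, where $5K-e_0=C_0-D_0$ would be a multiple of $b$.

Put $M=J_{\ell-2}$. By (4) and $3b\le8K+7$,
$$z_{\ell-2}=2b-5K,\qquad D_{\ell-2}\le3b-1+\rho-8K\le9. \tag{9}$$
If $M=1$, then $3b\le W<2n_{\ell-2}\le32$. In that case (8) and $\rho\equiv3b\pmod4$ leave only
$$(b,\rho,K)=(7,1,2)\quad\text{or}\quad(10,2,3). \tag{10}$$
So $h_{\ell-1}\in\{1,2\}$ for every value of $M$.

Now $m_{\ell-1}=h_{\ell-1}K\le 2K$ and $d_{\ell-1}=3K$, giving (P1). The left side of (P2) is at least $1+K+J\ge b$. Condition (P3) holds because $4J\ge2b$ and $z_{\ell-1}+2J=3b-J\ge2b$.

**Index $\ell-2$.** Put $u=\lceil D_{\ell-2}/M\rceil$. By (9), condition (3) reads $b\ge(u-3)K$. If $M\ge2$, then $u\le5$, and the condition follows from $b\ge3K-1$.

If $M=1$, then $b\ge3K$ by (10), so it suffices to show $D_{\ell-2}\le6$. For $b=7$, (9) gives $D_{\ell-2}\le5$.

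For $b=10$, we have $n_{\ell-2}=16$ and $n\le W<32$, so $n\in\{16,31\}$. The value $n=31$ would require the even integer $W=2B$ to lie in $[31,32)$. Hence $n=16$ and $D_0\equiv16\pmod{10}$, and (9) gives $D_0=6$.

Thus index $\ell-2$ is plain. ∎

## B Proof of Lemma 3

Put $\sigma=1/(8T)$. Call a matrix *nearly flat* if all its entries lie in $[1/2-\sigma,\,1/2+\sigma]$.

**Lemma 4.** *Suppose an algorithm, possibly randomized, disagrees with SH with probability at most $\delta$ on every matrix. If $\mathcal R$ is nearly flat and $a\in\mathcal S_r(\mathcal R)$ with $r<L$, then on $\mathcal R$ the algorithm pulls $a$ at least $N_r$ times with probability at least $1-2\delta$.*

*Proof.* Form two matrices by replacing the entry $(a,N_r)$ with $1$ and with $0$. Rounds before $r$ are unaffected.

In $\mathcal R$, row sums of equal length at most $T$ differ by at most $1/4$. Each replacement changes the entry by more than $1/4$. So SH returns $a$ on the first matrix and eliminates $a$ on the second.

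For any random seed on which the algorithm does not read this entry, it returns the same arm on both matrices and errs on at least one. These seeds have probability at most $2\delta$. ∎

*Proof of Lemma 3.* By Lemma 4 with $\delta=0$, on every nearly flat matrix the algorithm reads all $T-s$ entries that SH reads. It therefore reads at most $s$ other entries.

Let $a$ have more than $N_r+s$ pulls after batch $t+1$. Let $\mathcal R$ be any nearly flat matrix equal to $1/2$ on the entries read in the first $t$ batches. The algorithm chooses the same first $t+1$ batches on $\mathcal R$. Hence $a\in\mathcal S_{r+1}(\mathcal R)$, since otherwise it would read more than $s$ entries that SH does not.

We use two choices of $\mathcal R$. First, set the unread entries of row $a$ to $1/2-\sigma$, and all other entries to $1/2$. If $a$ had fewer than $N_r$ pulls after batch $t$, it would be strictly last in round $r$ if it got that far. So $a$ is one of the $f_r(t)$ arms with at least $N_r$ pulls.

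Second, set all unread entries to $1/2+\sigma$. This matrix does not depend on $a$. Those of the $f_r(t)$ arms that reach round $r$ rank strictly below all other participants. Since $\lfloor n_r/2\rfloor$ arms are eliminated, at most $(f_r(t)-\lfloor n_r/2\rfloor)^+$ of them survive. ∎

## C Proof of Theorem 2

### Part (a)

By Theorem 1, we may assume $\theta b\le W<3b$. Then every round has $T_r>W-n\ge2b$ and $J_r\ge2$, so only the ordinary rule is used. We show that all indices are admissible, which suffices by the proof of Theorem 1(a). Note that $g_r\le2T_r/3$ unless $n_r=4$.

**Step 1: if $e_\ell>0$, then $W>2.95b$.** We have $F>2b$. If $F\le3b$, then
$$D_\ell=3b-F\le3b-W\le W/q.$$
This gives $D_\ell\le J_\ell=c_\ell$, so $e_\ell=0$. If $F>3b$, then (1) gives $W>3b-3n\ge2.95b$.

**Step 2: if $e_r>0$, then $D_r<b$.** We use downward induction. The claim is clear if $e_{r+1}=0$, so suppose $e_{r+1}>0$.

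If $n_{r+1}\ne4$, then $b\lfloor T_{r+1}/b\rfloor>2T_{r+1}/3\ge g_{r+1}$. By (4), $D_r\le D_{r+1}<b$.

If $n_{r+1}=4$, then (4) and Step 1 give $D_r<4b-T_\ell<1.05b+4$. On the other hand, $c_r>3W/8-3>1.1b-3$. Since $b\ge300$, we have $e_r=0$.

**Step 3: if $e_r>0$, then**
$$c_r+W/2\ge2b+n. \tag{11}$$
Put $\gamma=(n_{r+1}-1)/n_r$. Since $c_r>\gamma W-n/2$ and $n\le b/60$, it suffices to show $(\gamma+1/2)W\ge2.025b$.

- If $n_r\notin\{3,4,6,8\}$, use $\gamma\ge2/5$ and $W\ge2.25b$.
- If $n_r=8$, use $\gamma=3/8$ and $W\ge2.4b$.
- If $n_r\in\{3,4\}$, use $\gamma\ge1/4$ and Step 1.
- If $n_r=6$, then $\gamma=1/3$, and $W\ge2.43b$ suffices. If instead $W<2.43b$, then $e_\ell=0$, and (1) gives $F+T_\ell\in[2W,2W+3n)\subset[4.5b,5b)$. Hence $D_r=5b-F-T_\ell\le b/2<c_r$, contradicting $e_r>0$.

**Step 4: admissibility.** By Steps 2 and 3, every index satisfies
$$e_r\le W/2-b-n. \tag{12}$$
This includes the case $e_r=0$, because the right side is positive.

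We have $e_0=0$. Otherwise Step 2 would give $D_0=T_0\bmod b<T_0/3\le c_0$, a contradiction.

If $e_r>0$, then (11) and $c_r\ge T_r/2-J_r$ give
$$2e_r<2b-2c_r\le W/2-n-c_r<J_r.$$
By (1), $h_r\le1$ for all $r$. Condition (P1) follows: if $e_r>0$, then $m_r=J_r\le c_r=d_r$, and if $e_r=0$, then $m_r=e_{r+1}\le D_r=d_r$.

Put $y=n_{r+1}$ and $Q=(y-2)J_r+J_{r+1}$. From $J_r>W/(2y)-1$ and $J_{r+1}>W/y-1$, we get $Q\ge W/2-n\ge b$.

If $e_r>0$, the left side of (P2) equals $e_r+Q$. If $e_r=0$, it is at least
$$(u_r-1)J_r-e_{r+1}+(y-u_r-1)J_r+J_{r+1}=Q-e_{r+1},$$
which is at least $b$ by (12). This proves (P2).

For (P3), let $e_r>0$, so that $z_r>c_r-e_{r+1}$. By (11), it suffices to show
$$(y-1)J_{r+1}-e_{r+1}\ge W/2-n.$$
If $y=2$, then $e_{r+1}=0$ and this is immediate. If $y\ge3$, then (12) bounds the left side below by
$$2W/3-n-(W/2-b-n)=W/6+b>W/2.\qquad∎$$

### Part (b)

If $B>2L$ and $b\ge12nL$, then $F\ge W\ge2b+b/L\ge2b+4$. If $B=2L$, choose any $b\ge12nL$ with $b\equiv-1\pmod{n_\ell n_{\ell-1}}$. Then (1) gives $F-2b\ge(n_\ell-2)+(n_{\ell-1}-2)\ge4$.

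In both cases $J_{L-1}\ge b+2$, and every $J_r\ge2>s$. Suppose an equivalent algorithm exists, and apply Lemma 3. Both finalists must end with at least $N_\ell+b+2$ pulls.

After $B-1$ batches, both finalists have at least $N_\ell+2$ pulls. Hence $f_\ell(B-2)\ge2+\lfloor q/2\rfloor=q$.

For $r<\ell$, Lemma 3 shows that $f_{r+1}(B-2)\ge n_{r+1}$ implies $f_r(B-3)\ge n_r$. Since $f_r$ is nondecreasing, downward induction gives $f_r(B-3)\ge n_r$ for all $r<\ell$.

One finalist receives at most $b$ pulls in the last two batches, so it has at least $N_\ell+2$ pulls after $B-2$ batches. Hence $f_\ell(B-3)\ge q-1$.

Counting the pulls in the first $B-3$ batches, we obtain
$$T-3b\ge\sum_{r\le\ell}f_r(B-3)J_r\ge C_\ell-J_\ell .$$
That is, $F+J_\ell\ge3b$. However, $B<\theta L$ means $(q+1)B\le3qL-1$, and so
$$F+J_\ell<\frac{q+1}{q}W+3n\le3b-\frac b{qL}+3n\le3b,$$
a contradiction. ∎

## D Proof of Theorem 3

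Rows of the reward matrix are taken to be as long as needed. The function $\phi$ is continuous, increasing and convex, with $\phi(0)=0$.

### Part (a)

The hypothesis gives $b/W\ge(1+\varepsilon-o(1))\phi(1/\beta)$. Fix positive integers $p,m$ and a constant $\eta>0$ such that $\Delta=p/m>1/\beta$ and $(1+\eta)\phi(\Delta)W\le b$ for all large $n$. Put $k=L-\lceil\gamma L\rceil$, where $\gamma>0$ is a small constant chosen below.

Assign the arms independently and uniformly to groups $G_0,\dots,G_{m-1}$. For a fixed matrix, the sets $\mathcal S_r$ do not depend on this assignment. Consider the event
$$|\mathcal S_r\cap G_i|\le(1+\eta)n_r/m\quad\text{for all } r\le k\text{ and all }i. \tag{13}$$
By Hoeffding's inequality, it fails with probability at most $mL\exp(-2\eta^2n_k/m^2)$. This is $\exp(-n^{\Omega(1)})$, because $n_k\ge n^\gamma/2$. We describe an algorithm that is correct on (13). It truncates overfull batches and pads short ones with arbitrary pulls.

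Put $r_i(t)=\min\{k,\lfloor(tp+i)/m\rfloor\}$. The invariant after $t$ batches is that, for each $i$ and each $r<r_i(t)$, every arm of $\mathcal S_r\cap G_i$ has at least $N_r$ pulls. It is vacuous at $t=0$.

To form batch $t+1$, fix $i$ and write $r=r_i(t)$. If $r=0$, select all of $G_i$. Otherwise, note that $r_0(t),\dots,r_{m-1}(t)$ differ by at most one. The invariant therefore determines $\mathcal S_{r-1}$ and the round-$(r-1)$ ranking of $\mathcal S_{r-1}\cap G_i$. Select the best $\lfloor(1+\eta)n_r/m\rfloor$ arms in that ranking, or all of them if there are fewer.

By (13), the selection contains $\mathcal S_r\cap G_i$. Advance every selected arm through rounds $r,\dots,r_i(t+1)-1$. This preserves the invariant.

Put $j_i=r_i(t+1)-r_i(t)$. Since $J_{r+j}\le2^jW/n_r$ for $r+j<k$, group $i$ uses at most $(1+\eta)\phi(j_i)W/m$ pulls. Without the truncation at $k$, the $j_i$ lie in $\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ and sum to $p$. Truncation only decreases them. So the batch uses at most $(1+\eta)\phi(\Delta)W\le b$ pulls.

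After $\lceil k/\Delta\rceil$ batches, $\mathcal S_k$ is known. Run the remaining rounds one at a time. By (1), they need at most $(L-k+3)W$ pulls. Since $W/b=O(1)$, the total number of batches is at most
$$\lceil k/\Delta\rceil+(L-k)+(L-k+3)W/b\le(1/\Delta+O(\gamma))L+O(1).$$
As $1/\Delta<\beta$, this is at most $B$ for small $\gamma$ and large $n$. ∎

### Part (b)

Let $\delta$ be the algorithm's worst-case disagreement probability. Fix $\gamma\in(0,1)$, and put $k_0=\lceil\sqrt L\rceil$ and $k=L-k_0$.

**A random matrix.** Draw independent bits $X_{a,r}$ for $0\le r<k$, with mean $(1-\gamma)/2$ for $r=0$ and mean $1/2$ otherwise. Let
$$A_r=\{a:X_{a,0}=\dots=X_{a,r-1}=1\}.$$
Then $\Pr(a\in A_r)=(1-\gamma)2^{-r}$ for $r\ge1$. For $r<k$ and $a\in A_{r+1}$, set the entry $(a,N_r)$ to $1/2+\sigma$. Set all other entries to $1/2$.

After $N_r$ pulls, the arms of $A_{r+1}$ are strictly ahead of all others. So if $|A_r|\le n_r$ for all $r\le k$, induction gives $A_k\subseteq\mathcal S_k$.

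Conditionally on $a\in A_k$, the size $|A_r|$ is distributed as $1+\mathrm{Bin}(n-1,(1-\gamma)2^{-r})$ for $1\le r\le k$. By Chebyshev's inequality and a union bound, the size conditions fail with probability $O(2^k/n)=o(1)$. Lemma 4 now gives
$$\Pr(a\text{ is pulled at least }N_{k-1}\text{ times}\mid a\in A_k)\ge1-2\delta-o(1). \tag{14}$$

**Counting pulls.** Call the entries $(a,N_i)$ with $k_0\le i<k$ *marked*. For $k_0\le r<r+j\le k$, let $Z_{a,r,j}$ indicate that, in some batch, the marked entries revealed in row $a$ are exactly those with $r\le i<r+j$.

The batch that reveals $(a,N_r)$ is chosen before any entry depending on $(X_{a,i})_{i\ge r}$ has been seen. Hence $Z_{a,r,j}$ does not depend on these bits, and
$$\mathbb E Z_{a,r,j}\ge(1-\gamma)2^{-r}\,\mathbb E[Z_{a,r,j}\mid a\in A_r]=(1-\gamma)2^{-r}\,\mathbb E[Z_{a,r,j}\mid a\in A_k].$$

Each revealed entry $(a,N_i)$ accounts for its own block of $J_i$ pulls. Moreover, $J_i\ge(1-o(1))2^iW/n$ uniformly for $k_0\le i<k$. Therefore
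$$bB\ge\sum_{a,r,j}\mathbb EZ_{a,r,j}\,(J_r+\dots+J_{r+j-1})\ge(1-\gamma-o(1))\frac Wn\sum_a\mathbb E\Bigl[\sum_{r,j}Z_{a,r,j}\,\phi(j)\Bigm|a\in A_k\Bigr].$$

On the event in (14), all $k-k_0$ marked entries of row $a$ are revealed within $B$ batches. By convexity, the inner sum is then at least
$$B\,\phi\bigl((k-k_0)/B\bigr)=(\kappa(\beta)+o(1))L.$$
Since $WL=T$, we conclude that
$$bB/T\ge(1-\gamma)(1-2\delta)\kappa(\beta)-o(1).$$
Combining this with $bB\le(1-\varepsilon)\kappa(\beta)T$ and letting $\gamma\to0$ gives $\liminf\delta\ge\varepsilon/2$. ∎
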